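\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\test}{\mathrm{test}}
\newcommand{\swap}{\mathrm{swap}}
\newcommand{\chk}{\mathrm{check}}

\title{Multi-robot motion planning of discs with $k$ sizes\\ can require length $k^{n-o(n)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ disc robots with at most $k$ different radii, $2\le k\le n$, can be moved to their targets in a polygonal domain. How far may they have to travel? We construct solvable instances in which every schedule has length at least $k^{n-o(n)}$. The domain has holes, but only a constant number of vertices, its diameter is $O(n)$, and the diameters of all robots lie in $[1-n^{-3},1]$. We also prove that in domains of constant complexity a length of $k^n2^{O(n)}$ times the diameter always suffices, even for labeled robots. In such domains the worst case is therefore $(n!)^{1\pm o(1)}$ for discs of arbitrary sizes, whereas it is at most exponential for labeled discs of equal size.
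\end{abstract}

\section{Introduction}

A multi-robot motion planner has to decide whether a group of robots can reach their targets without collisions, and if so, it has to produce a schedule. The first task is known to be PSPACE-hard in many settings. This paper concerns the second one: we ask how long the shortest schedule of a solvable instance can be.

In the \emph{$k$-color} problem of Solovey and Halperin~\cite{SH14}, the robots form $k$ classes, and robots of one class are interchangeable. Brocken et al.~\cite{Brocken} study the version in which the robots are discs and the classes are given by the radii. They call it $k$-DRMP, and prove it PSPACE-hard for $k=2$. Since the same is now known for $k=1$~\cite{Abr}, it may seem that the number of sizes makes no difference. We show that it governs the length of the schedule. There are at most $k^n$ ways to line up $n$ discs of $k$ sizes, and a domain of constant complexity can force the robots through $k^{n-o(n)}$ of them.

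\subparagraph{Related work.}
Hopcroft et al.~\cite{HSS} prove PSPACE-hardness for rectangles in a box, and Hearn and Demaine~\cite{HD} do so for dominoes, using Nondeterministic Constraint Logic (NCL). For discs of several sizes in a simple polygon, Spirakis and Yap~\cite{SY} prove strong NP-hardness. Brocken et al.~\cite{Brocken} reduce NCL to discs of radii $1/2$ and $1$, and Abrahamsen et al.~\cite{Abr} reduce it to unit discs. In both reductions the complexity of the domain grows with the number $n$ of robots. The robots represent an orientation of a graph with $O(n)$ edges, so the solvable instances have solutions with $2^{O(n)}$ steps. We are not aware of an earlier superexponential lower bound for discs.

On the positive side, unlabeled unit discs have short schedules under various separation assumptions~\cite{Adler,SYZH,FFG}, and labeled pebbles on a graph never need more than a cubic number of moves~\cite{KMS}. Without such assumptions one can use bounds on the geodesic diameter of algebraic sets, such as that of D'Acunto and Kurdyka~\cite{DK}. Applied directly to the $\Theta(n^2)$ non-overlap constraints, it gives a bound that is superexponential for every $k$.

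\subparagraph{Contribution.}
For $2\le k\le n/\log^4 n$ we construct solvable instances of $k$-DRMP, in a domain with $O(1)$ vertices and diameter $O(n)$, that require length $k^n2^{-o(n)}$ (Theorem~\ref{thm:lower}). The bound is unconditional, and it holds for all three variants of the problem defined in~\cite{Brocken}. For the largest $k$ in this range it is $(n!)^{1-o(1)}$.

Conversely, in a domain with $m$ vertices, $h$ holes, and diameter $\Delta$, every solvable instance has a schedule of length at most $\Delta\, k^n\, h!\,2^{O(n+m)}$ (Theorem~\ref{thm:upper}). For constant $m$ and $k$ in the range above, the two bounds agree up to a constant factor in the base. In the upper bound $k$ counts radii only, and each robot may have its own target. Thus labels alone cannot cause factorial growth, while differences in size of at most $n^{-3}$ can.

Section~\ref{sec:prelim} states the problem and introduces a model of computation, the ring machine. Section~\ref{sec:lower} builds this machine out of discs and proves the lower bound. Section~\ref{sec:upper} proves the upper bound.

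\section{Problem statement and preliminaries}\label{sec:prelim}

A \emph{polygonal domain} $P$ is a compact connected region bounded by disjoint simple polygons. A configuration of disc robots is \emph{valid} if the discs lie in $P$ and have disjoint interiors. A \emph{schedule} is a continuous motion through valid configurations, in which any number of robots may move at once. Its \emph{length} is the sum of the lengths of the paths of the centers. Following~\cite{Brocken}, an instance of $k$-DRMP consists of $P$, a valid starting configuration of robots with $k$ different radii, and one of three kinds of goal.
\begin{description}
\item[Multi-to-multi] Reach a given configuration, up to exchanging robots of equal radius.
\item[Multi-to-single] Bring the center of some robot to a given point $t$.
\item[Multi-to-single-in-class] Bring the center of a robot of a given radius to $t$.
\end{description}

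\subsection{Ring machines}

A \emph{unit of order} $\kappa\ge2$ consists of two cyclic arrays of slots, called \emph{rings}. The \emph{store} has slots $s_0,s_1,\dots$, and the \emph{gauge} has slots $g_0,g_1,\dots$. They have exactly one slot in common, $s_0=g_0$. To match the later drawing, the gauge has $2\kappa+98$ slots and the store has any even number of slots that is at least $98$. Every slot holds a \emph{value} in $\{0,\dots,\kappa-1\}$. The contents are \emph{admissible} if
\begin{equation}\label{eq:adm}
\text{the value in $g_j$ is at least $j-1$, for all $2\le j\le\kappa$.}
\end{equation}
There are two \emph{rotations}: $\sigma$ moves the content of every $s_{j+1}$ to $s_j$, and $\gamma$ moves the content of every $g_j$ to $g_{j+1}$.

A \emph{ring machine} has a \emph{data unit} of order $k$, a \emph{memory unit} of order $2$, and a \emph{program}. The program is a directed multigraph whose edges are labeled with words in the four rotations and their inverses. Words may be empty, are read from left to right, and are not reduced. An \emph{execution} is a walk that may use edges in either direction. Going forwards applies the label, going backwards applies the inverse word, and the contents must be admissible after every letter. We may subdivide edges until each label has at most one letter, because a partial traversal of a subdivided edge has to be retraced and has no effect. An inverse letter can be removed by reversing its edge.

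Condition~\eqref{eq:adm} lets a program confirm that a value is large, but not that it is small. This reflects the fact that a wall can stop a disc only for being too big. We get around it by using words with a known sum. Call the gauge \emph{clean} if all its slots other than $g_0$ hold $\kappa-1$.

\begin{lemma}\label{lem:rewrite}
Let $u,v\in\{0,\dots,\kappa-1\}^B$ be rearrangements of each other. There is a label $[u\to v]$, of length polynomial in $B$ and $\kappa$, with the following property. Suppose that the gauge is clean and that $s_0,\dots,s_{B-1}$ hold a word $w$ with the same sum as $u$. Then the label can be applied if and only if $w=u$, and its only effect on the contents is to replace $u$ by $v$. Its inverse can be applied if and only if $w=v$, and it replaces $v$ by $u$.
\end{lemma}

\begin{proof}
The word $\test_a=\gamma^{a+1}\gamma^{-(a+1)}$ changes nothing, and can be applied exactly if the value in $s_0$ is at least $a$. Hence $\chk(u)=\prod_{j=0}^{B-1}\sigma^j\,\test_{u_j}\,\sigma^{-j}$ can be applied exactly if $w_j\ge u_j$ for all $j$. As the sums agree, this means $w=u$. The same holds for the inverse of $\chk(u)$.

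The word $\swap=\gamma\sigma\gamma^{-1}\sigma^{-1}\gamma$ exchanges the values in $s_0$ and $s_1$ and leaves all other values as they were. Within the gauge, these two values visit only $g_{-1},g_0,g_1$, so the word can always be applied. Let $[u\to v]$ consist of $\chk(u)$, the words $\sigma^j\,\swap\,\sigma^{-j}$ of a bubble sort from $u$ to $v$, and $\chk(v)$.
\end{proof}

The memory unit lets one finite program imitate a very large one. Fix a deterministic linear-space algorithm that answers three questions about strings $x,x'\in\{0,1\}^\ell$: whether there is an edge $x\to x'$ labeled $\sigma$, whether there is one labeled $\gamma$, and whether $x$ is a goal. For every $\ell$ this defines a program $\Pi_\ell$ with vertex set $\{0,1\}^\ell$ that acts on the data unit.

\begin{lemma}\label{lem:memory}
There is a finite program $\Pi$ with vertices $q_0$ and $q^*$, depending only on the algorithm, such that for every large $\ell$ and every $x_0\in\{0,1\}^\ell$ a memory unit with $O(\ell)$ slots can be initialized with the following effect. For any admissible initial data, $\Pi$ has an execution from $q_0$ to $q^*$ if and only if $\Pi_\ell$ has one from $x_0$ to a goal. Moreover, the data rotations of any such execution of $\Pi$, up to its first visit to $q^*$, become those of such an execution of $\Pi_\ell$ after deleting some adjacent inverse pairs.
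\end{lemma}

\begin{proof}
We use the observation of Lewis and Papadimitriou~\cite{LP} that a deterministic computation keeps its outcome when steps may also be taken backwards.

Consider Turing machines on a cyclic tape with $\ell$ squares. The tape holds two strings $x,x'$ and scratch space in parallel. One square carries a mark, which no instruction writes or erases. Let the alphabet have even size $A$. We keep the tape in the store of the memory unit, with a clean gauge, and encode the $j$th symbol by the binary word of length $A$ with a single $1$ in position $j$. An instruction becomes an edge between two machine states, labeled $[u\to v]\sigma^{\pm A}$, where $u$ and $v$ encode the symbols read and written. By Lemma~\ref{lem:rewrite}, executions along these edges are exactly the walks in the undirected configuration graph of the Turing machine.

We need four injective partial functions:
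\begin{itemize}
\item $f_+(x,x')=(x,\,x'+1\bmod 2^\ell)$;
\item for $\omega\in\{\sigma,\gamma\}$, $f_\omega(x,x')=(x',x)$, defined if there is an edge $x\to x'$ labeled $\omega$;
\item $f_*(x,x')=(x,x')$, defined if $x$ is a goal.
\end{itemize}
For each function $f$ take a deterministic machine that first finds the mark and clears the scratch space. It then either accepts with $f(x,x')$ on the tape, or rejects with $(x,x')$ unchanged. It halts on the mark with blank scratch space. The program $\Pi$ consists of these four machines and a vertex $q_0$, which is joined to their initial states by empty edges. An empty edge leads from the accepting state for $f_+$ to $q_0$, and an edge labeled with the data rotation $\omega$ leads from the accepting state for $f_\omega$ to $q_0$. The accepting state for $f_*$ is $q^*$. We start on the mark, with $x=x_0$ and blank scratch space.

Every configuration has at most one successor, so every component of a configuration graph contains at most one halting configuration. Consider an excursion from $q_0$ to $q_0$ through one machine. If it enters and leaves by the initial state, then both initial configurations lead to the same halting configuration. By injectivity, or by the convention on rejecting, $(x,x')$ is unchanged. If it enters and leaves by the accepting state, then the configuration is the same both times, and the data rotations, if any, are $\omega^{-1}\omega$. Otherwise the excursion applies $f$ or $f^{-1}$. It then either leaves $x$ and the data alone, or takes $x$ along an edge of $\Pi_\ell$ and rotates the data accordingly. For the same reason $q^*$ can be reached only when $x$ is a goal.

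Conversely, to follow an edge of $\Pi_\ell$, apply $f_+$ until $x'$ is its other endpoint, and run the machine for $f_\omega$ forwards or backwards. At a goal, run the machine for $f_*$.
\end{proof}

\section{From ring machines to $k$-DRMP}\label{sec:lower}

In this section we realize a ring machine with a fixed finite program and at most $n$ slots. We assume that $n$ is large, and set $\delta=n^{-3}$. In a unit of order $\kappa$, the value $a$ is represented by a robot of diameter
\[
1-a\rho,\qquad\text{where }\rho=\delta/(\kappa-1).
\]
All robots outside the units have diameter $1$. The memory unit uses only the diameters $1$ and $1-\delta$, so there are $k$ sizes in total. Representing symbols by the dimensions of movable pieces goes back to~\cite{HSS}.

\subsection{Gadgets}\label{sec:gadgets}

\subparagraph{Tracks.}
A \emph{track} is a connected subgraph of a translate of the unit square grid. Its \emph{segments} are its maximal straight paths, and its \emph{corridor} is the union of the unit squares centered at its nodes. Except at hammers, any two disjoint segments are at $L_\infty$-distance more than $1$, whether or not they belong to the same track. The domain $P$ is the union of the corridors of disjoint tracks, modified at hammers and tapers. All coordinates will be $O(n)$.

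\subparagraph{Hammers.}
We describe a hammer centered at the origin (Figure~\ref{fig:hammer}). Its \emph{head} is a segment with three nodes $(-1,0)$, $(0,0)$, $(1,0)$. The two \emph{ends} have degree one, and the track continues downwards from the middle node. The hammer is \emph{aimed at} two \emph{targets} $(\pm1.7,0)$. These are nodes of degree two inside vertical segments of other tracks, and no node is a target of two hammers. We replace the corridor of the head by
\[
[-1.15,1.15]\times[-0.5,0.5]\ \cup\ [-1.2,1.2]\times[-0.48,0.48].
\]
This opens a \emph{window} of height $0.96$ into each of the two neighboring corridors. A robot at an end can reach through the window, but cannot pass it. As in the AND gadget of~\cite{Brocken}, a robot entering the middle forces two others apart.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.85]
\foreach \X in {0,6.5}{
 \begin{scope}[xshift=\X cm]
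 \foreach \s in {-1,1}{
  \draw[thick] (\s*2.2,-1.8)--(\s*2.2,1.7);
  \draw[thick] (\s*1.2,1.7)--(\s*1.2,.48)--(\s*1.15,.48)--(\s*1.15,.5)--(0,.5);
  \draw[thick] (\s*1.2,-1.8)--(\s*1.2,-.48)--(\s*1.15,-.48)--(\s*1.15,-.5)--(\s*.5,-.5)--(\s*.5,-1.8);
  \draw[fill=green!25] (\s*1.7,1) circle (.5);
  \draw[fill=green!25] (\s*1.7,-1) circle (.5);}
 \draw[fill=blue!20] (0,-1) circle (.5);
 \end{scope}}
\foreach \x in {-1,0,1,5.8,7.2} \draw[fill=blue!20] (\x,0) circle (.5);
\foreach \x in {4.8,8.2} \draw[fill=green!25] (\x,0) circle (.5);
\end{tikzpicture}
\caption{A hammer. Left: the head is full, and both targets must be empty. Right: the hammer is open.}
\label{fig:hammer}
\end{figure}

\subparagraph{Units and tapers.}
A unit is a track shaped like a figure eight (Figure~\ref{fig:layout}). Its store is the boundary of $[-10,0]\times[0,L]$ for an integer $L\ge40$, and its gauge is the boundary of $[0,10]\times[-\kappa-40,0]$. The store has three \emph{gates} at $(0,10)$, $(0,20)$, $(0,30)$, and the gauge has three at $(10,-10)$, $(10,-20)$, $(10,-30)$. On each ring we call the gates $a,b,c$, in the direction of its rotation. The slots are the nodes other than $a$ and $b$, and $g_j=(0,-j)$ for $0\le j\le\kappa+1$.

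The \emph{taper} is a thin quadrilateral obstacle along the left wall of the corridor below the origin. At depth $z$ its thickness is
\[
\bigl(\min\{z,\kappa\}-\tfrac54\bigr)\rho,\qquad \tfrac54\le z\le\kappa+\tfrac34 .
\]
A unit thus has a constant number of vertices, whatever $L$ and $\kappa$ are. We place the data unit as described, and a mirrored memory unit at a large constant integer distance to its right.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.75]
\draw[thick] (-1,0) rectangle (0,3.2); \draw[thick] (0,-2.8) rectangle (1,0);
\draw[thick] (9,0) rectangle (10,2.5); \draw[thick] (8,-2) rectangle (9,0);
\fill (0,-.2)--(-.22,-1.7)--(0,-1.7)--cycle;
\fill (9,-.2)--(9.22,-.6)--(9,-.6)--cycle;
\draw[fill=gray!15] (2.8,-1.8) rectangle (6.2,1.8); \node at (4.5,0) {control};
\foreach \y in {.5,1,1.5}{
 \draw[dashed] (0,\y)--(2.8,\y) (1,-\y)--(2.8,-\y) (6.2,\y)--(9,\y) (6.2,-\y)--(8,-\y);
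 \fill (0,\y) circle (.07) (1,-\y) circle (.07) (9,\y) circle (.07) (8,-\y) circle (.07);}
\node[left] at (-1,1.6) {data store}; \node[left] at (-.3,-1.4) {data gauge};
\node[right] at (10,1.3) {memory store}; \node[right] at (9.3,-1) {memory gauge};
\end{tikzpicture}
\caption{The layout, not to scale. Dots are gates and black triangles are tapers. Only the units depend on $n$ and $k$.}
\label{fig:layout}
\end{figure}

\subparagraph{Legal moves.}
A \emph{placement} assigns the robots to distinct nodes. An empty node is a \emph{vacancy}, and a hammer is \emph{open} if its head contains a vacancy. A placement is \emph{legal} if
\begin{itemize}
\item[(H)] a target is occupied only if the hammer aimed at it is open, and
\item[(T)] in each unit, a robot on $g_j$ with $2\le j\le\kappa$ has value at least $j-1$.
\end{itemize}
A \emph{legal move} turns one legal placement into another by taking a robot along an edge to a vacancy.

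A legal placement in which the ends of all heads are occupied has a \emph{standard configuration}. Give every robot an \emph{envelope}, a disc of diameter $1$ centered at its node. In each open hammer shift the two envelopes at the ends inwards by $0.3$. Put each robot in its envelope, as far to the right as possible in the data unit and as far to the left as possible in the memory unit.

The next two lemmas, which we prove in Section~\ref{sec:correctness}, show that legal moves capture continuous motion.

\begin{lemma}\label{lem:complete}
Standard configurations are valid. A sequence of legal moves during which the ends of all heads stay occupied can be carried out by a schedule between standard configurations.
\end{lemma}

\begin{lemma}\label{lem:sound}
Every schedule that starts in a standard configuration induces a finite sequence of legal moves. The placements of this sequence are attached to nondecreasing moments in time, the last one to the end of the schedule. At each of these moments every center is within distance $0.6$ of the node of its robot.
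\end{lemma}

\subparagraph{Variable, splitter, and clause gadgets.}
Each of these gadgets is a track that is full of robots, except for the stated number of vacancies.
\begin{itemize}
\item A \emph{variable} consists of a positive and a negative head whose middle nodes are joined by a path. It has one vacancy. The variable is \emph{true} if its positive hammer is open. If its negative hammer is open, it is therefore false.
\item A \emph{splitter} consists of a head and a path that leads from its middle node, through a target of another hammer, to a dead end. It has one vacancy. If its own hammer is open, then the target on its path is occupied, so the hammer aimed at that target is open too.
\item A \emph{clause} with $j$ literals is a tree of maximum degree at most three with $j$ leaves and a target next to each leaf. It has $j-1$ vacancies, so one of its targets is always occupied.
\end{itemize}
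Each head of a variable is the root of a binary tree of splitters, whose outputs are aimed at the targets for the occurrences of that literal. An unused side of a hammer is aimed at the middle of a \emph{dummy}, an empty vertical track with three nodes.

From these gadgets we will build a \emph{control} of constant size that operates the twelve gates.

\begin{lemma}\label{lem:control}
For every finite program $\Pi$ with vertices $q_0,q^*$ there is a control, with a starting placement and a node $t$, that depends only on $\Pi$ and has the following properties for all admissible initial contents of the units.
\begin{enumerate}
\item If $\Pi$ has an execution from $q_0$ to $q^*$, then some schedule brings a robot of diameter $1$ to $t$.
\item Every schedule that brings a robot to $t$ induces an execution from $q_0$ to $q^*$. The rotations of this execution are performed on the robots, in order, by the moves of Lemma~\ref{lem:sound}.
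\end{enumerate}
\end{lemma}

Applied to a program that counts, this lemma gives our main result.

\begin{theorem}\label{thm:lower}
There is a constant $m_0$ such that the following holds for all sufficiently large $n$ and all $2\le k\le n/\log^4n$. Each of the three variants of $k$-DRMP has a solvable instance with $n$ robots in which every solution has length at least
\[
k^n\cdot2^{-O(n\log\log n/\log n)} .
\]
The domain has at most $m_0$ vertices and diameter $O(n)$, the diameters of the robots lie in $[1-n^{-3},1]$, and all numbers in the instance are rationals with $O(\log n)$ bits.
\end{theorem}

\subsection{Correctness of the gadgets}\label{sec:correctness}

\subparagraph{Properties of tracks, hammers, and tapers.}
We begin with the two geometric lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Ignore the tapers at first, and move the envelopes along the edges. A moving envelope stays in its corridor and keeps distance at least $1$ from all other nodes of its grid. An envelope at an end of a head fits through the window as far as needed, because $0.15^2+0.48^2>0.5^2$.

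Envelopes of different tracks can meet only at a hammer. If the hammer is open, its end envelopes are centered at $(\pm0.7,0)$, at distance $1$ from the segments through the targets. If it is not open, both targets are empty, and all centers on these segments have $|y|\ge1$. By (H), both targets are empty whenever a robot enters or leaves the middle node. We can therefore push the end envelopes out just before it enters, and pull them in just after it leaves.

It remains to check the taper. A robot of value $\kappa-1$ clears it everywhere, since its thickness is less than $\delta$. By (T), a robot of value $a<\kappa-1$ on this segment is centered at depth $z\ge\kappa+1$ or $z\le a+1$. In the first case its envelope misses the taper, as $(1/4)^2+(1/2-\delta)^2>1/4$. In the second case let $d=1-a\rho$ be its diameter. The robot is pushed away from the taper, so its center has distance at least $(d/2+\rho/4)/\sqrt{1+\rho^2}\ge d/2$ from the line through the slanted side.
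\end{proof}

The next proof assigns robots to regions with room for one center, in the spirit of the reference centers used for squares in~\cite{Abr}.

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Let $F$ be the set of centers of discs of diameter $1-\delta$ that lie in $P$. It contains the center of every robot. As windows are narrower than $1-\delta$, the set $F$ falls into separate parts, one for each track.

Let $Q_v$ be the unit square centered at a node $v$, and let $p\in Q_v$ lie in the part of $F$ for the track of $v$. If $v$ is an end of a head, write $p=(x,y)$ in the coordinates of the hammer. The horizontal walls and the corners $(\pm1.15,\pm0.48)$ give
\begin{equation}\label{eq:end}
|y|\le\delta/2,\qquad |x|\le1.15-\sqrt{(1-\delta)^2/4-0.48^2}=1.01+O(\delta).
\end{equation}
For any other node, no corner of $Q_v$ is interior to $P$. The $L_1$-distance $1-\|p-v\|_1$ from $p$ to the nearest corner is then at least $(1-\delta)/2$. In both cases $\|p-v\|_1\le(1+\delta)/2$. So $p$ can be close to a side of $Q_v$ only near its midpoint, and only if an edge of the track crosses that side.

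Scale all squares $Q_v$ by $1-2\delta$ about the origin of the plane, which moves their sides by $O(n\delta)$. The \emph{cell} of $v$ is the intersection of its scaled square with the part of $F$ for its track. By the previous paragraph, the cells cover $F$, cells of nonadjacent nodes are disjoint, and every point $p$ in the cell of $v$ satisfies $\|p-v\|_1\le1/2+O(n\delta)$. We claim three properties.

\emph{A cell contains at most one center.} The coordinate differences of two points of a cell are each at most $1-2\delta$ in absolute value, and these absolute values sum to at most $1+O(n\delta)$. The squared distance is thus at most $(1-2\delta)^2+O(n^2\delta^2)$, which is less than $(1-\delta)^2$.

\emph{If the three cells of a head contain centers, then the cells of its targets do not.} We omit error terms $O(n\delta)$. By~\eqref{eq:end}, the outer centers are $(x_-,0)$ and $(x_+,0)$ with $x_-\ge-1.01$ and $x_+\le1.01$. The middle center $(x,y)$ has $-0.5\le y\le0$, and
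\[
x_-+\sqrt{1-y^2}\ \le\ x\ \le\ x_+-\sqrt{1-y^2}.
\]
If $y\ge-0.35$, then $x_+\ge-1.01+2\sqrt{1-0.35^2}>0.86$. If $y<-0.35$, the corners $(\pm0.5,-0.5)$ force $|x|\le0.5-\sqrt{0.25-0.15^2}<0.024$, and so $x_+>\sqrt{0.75}-0.024>0.84$. A point in the cell of the right target has abscissa in $[1.2,1.7]$ and ordinate in $[-0.5,0.5]$. Its squared distance from $(x_+,0)$ is at most $0.86^2+0.5^2<0.99$, so it is not a center. The left target is symmetric.

\emph{A robot centered in the cell of $g_j$, $2\le j\le\kappa$, has value at least $j-1$.} At the depth of its center the taper has thickness at least $(j-7/4-O(n\delta))\rho>(j-2)\rho$, and the horizontal diameter of the robot must fit in the corridor.

The first two arguments end in strict inequalities. Hence, for some $\theta>0$, they apply to all sets of points of $F$ with pairwise distances at least $1-\delta-\theta$. We take $\theta$ smaller than $0.01$ and than the distance between any two disjoint cells. Sample the schedule so finely that no center is displaced by more than $\theta$ between consecutive samples, and at each sample assign every robot to a cell that contains its center. Pass from one sample to the next by updating the robots one at a time. Each robot keeps its node or goes to an adjacent one, and the three properties show that all intermediate placements are legal. We attach these placements to the later sample.
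\end{proof}

\subparagraph{Correctness of the units.}
We say that a gate is \emph{pinned} while it is required to stay empty. At rest, the gates $a$ and $b$ of all four rings are pinned, and all slots are occupied. To rotate one ring, we leave the pins of the other rings in place and take its own set of pins through the sequence
\begin{equation}\label{eq:pins}
\{a,b\},\ \{b\},\ \{b,c\},\ \{c\},\ \{a,c\},\ \{a\},\ \{a,b\}.
\end{equation}

\begin{lemma}\label{lem:rotate}
Let the pins walk back and forth along~\eqref{eq:pins} while the robots of the units make legal moves. A walk that returns to the end from which it started restores the placement of the units. A walk from the left end to the right end advances every robot of the ring by one slot, and a walk from right to left does the inverse. If the hammers aimed at unpinned gates are open, every rotation between admissible contents can be carried out in this way.
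\end{lemma}

\begin{proof}
A unit has four vacancies, and nothing in it can move while all of them are pinned. While three are pinned, removing the pinned gates leaves a forest with a single vacancy. Any walk of this vacancy reduces, by cancelling steps that are immediately undone, to the unique path between its endpoints. So the placements at consecutive two-element sets in~\eqref{eq:pins} determine each other, which proves the first claim.

From left to right, a vacancy travels backwards along the ring from $a$ to $c$, then one travels from $b$ to $a$, and then one from $c$ to $b$. Along these three paths every edge of the ring is crossed exactly once by a robot, in the forward direction. Hence every robot advances to the next slot. On its way it passes no node other than $a$ or $b$, so (T) holds throughout if it holds at both ends.
\end{proof}

\subparagraph{Correctness of the control.}
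We express the program by a formula, make the formula planar, and build it from the gadgets.

\begin{proof}[Proof of Lemma~\ref{lem:control}]
\emph{The formula.} Assume that every label of $\Pi$ is empty or a single rotation. Each vertex of $\Pi$ pins all gates $a$ and $b$. Subdivide every edge labeled with a rotation by five new vertices, which pin gates according to~\eqref{eq:pins}. Call the resulting undirected graph $H$. Take a variable $X_q$ for each vertex $q$ of $H$ and a variable $Y_v$ for each gate $v$, with the clauses
\[
\bigvee_q X_q,\qquad
\neg X_q\vee\neg X_{q'}\quad(q\ne q'\text{ nonadjacent}),\qquad
\neg X_q\vee\neg Y_v\quad(q\text{ pins }v).
\]
Draw the incidence graph of this formula between the units. Put each $Y_v$ next to its gate, and join the two by an uncrossed edge, which counts as a positive occurrence of $Y_v$. Choose the drawing so that the positive occurrences are consecutive around every variable.

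\emph{Crossings.} We remove the crossings one at a time, with a simplified form of Lichtenstein's crossover~\cite{Lic}. Suppose that occurrences of literals $\lambda_1$ and $\lambda_2$ cross. Introduce variables $A_i,Z_i$, with indices modulo $4$, and the clauses
\[
Z_1\vee Z_2\vee Z_3\vee Z_4,\qquad \neg Z_i\vee A_i,\qquad \neg Z_i\vee A_{i+1}.
\]
They can be drawn as a wheel with $A_1,\dots,A_4$ in this order on the rim. For $i=1,2$, add the clause $\lambda_i\vee\neg A_i$ and replace the occurrence of $\lambda_i$ by $\neg A_{i+2}$. This removes the crossing. Each new variable occurs three times, so its positive occurrences are consecutive.

The wheel forces $A_i\vee A_{i+2}$, so $\neg A_{i+2}$ implies $\lambda_i$. Hence a satisfying assignment of the new formula satisfies the old one. Conversely, extend an old satisfying assignment by $A_i=\lambda_i$ and $A_{i+2}=\neg\lambda_i$ for $i=1,2$, and by $Z_j=A_j\wedge A_{j+1}$ for all $j$. A flip of one variable between old satisfying assignments extends to a sequence of flips as follows. No clause contains complementary literals, so every old clause has a literal that is true both before and after the flip. Just before $\lambda_i$ becomes false, we can therefore switch on $A_{i+2}$ and the variable $Z_j$ that this permits, and then switch off the previously true $Z$-variable and $A_i$. Just after $\lambda_i$ becomes true, we do the reverse.

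\emph{The layout.} Replace the variables and clauses of the planar formula by their gadgets, and connect them by trees of splitters. The positive tree of $Y_v$ is aimed at the gate $v$. The positive tree of $X_{q^*}$ has one additional output. It is aimed at the middle node $t$ of a vertical three-node track, which contains a single robot at one of its ends.

All tracks of the control are trees of maximum degree at most three. We draw them rectilinearly with horizontal heads, and magnify the drawing until the spacing conditions hold. A hammer shifts the grid horizontally by $\pm0.7$ modulo $1$. To make these shifts consistent, we keep all tracks listed so far on $\mathbb Z^2$ and insert one more splitter into every connection from a head to a target. This splitter lies on the shifted grid, and the used side of its head points in the opposite direction, which undoes the shift. Finally we add the dummies. The result depends only on $\Pi$.

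\emph{From executions to schedules.} We represent a satisfying assignment as follows. Each variable has its vacancy at the middle of the head of its true literal. The splitters of a true literal have their vacancies at the middle of their heads, and those of a false literal have them at the targets on their paths. In each clause all vacancies are at targets, and the one occupied target belongs to a true literal.

To flip a variable, first consider each clause whose occupied target belongs to the literal that becomes false. Move a vacancy to this target from the target of a literal that stays true. Then close the splitters of the first literal from the leaves to the root, move the vacancy of the variable to the other head, and open the splitters of the other literal from the root to the leaves. These moves do not involve the ends of heads. They are legal provided that $t$ is empty, and that $v$ is empty when $Y_v$ is switched off.

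At a vertex $q$ of $H$ we use the assignment in which $X_q$ is the only true $X$-variable and $Y_v$ is true exactly if $q$ does not pin $v$. For $q=q_0$ this defines the starting placement. We step to a neighbor $q'$ at a moment when the gates pinned by $q'$ are empty. To do so, we switch off their variables $Y_v$, switch on $X_{q'}$, switch off $X_q$, and switch on the remaining $Y_v$. By Lemma~\ref{lem:rotate} we can follow any execution in this way. At $q^*$ the hammer aimed at $t$ is open, and the robot next to $t$ moves there. Lemma~\ref{lem:complete} turns these moves into a schedule.

\emph{From schedules to executions.} Apply Lemma~\ref{lem:sound}. In a legal placement, an occupied target implies that all hammers on the way back to its variable are open. So the formula is always satisfied, a gate $v$ is occupied only if $Y_v$ is true, and $t$ is occupied only if $X_{q^*}$ is true. In particular, the gates pinned by $q$ are empty while $X_q$ is true.

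Maintain a current vertex $q$ with $X_q$ true, starting from $q_0$. A move changes at most one variable. When $X_q$ becomes false, some $X_{q'}$ is therefore true both before and after the move. Then $q'$ is adjacent to $q$, and we step to it. At the end $X_{q^*}$ is true, so at most one more step leads to $q^*$. We obtain a walk in $H$ whose pins are respected at all times. By Lemma~\ref{lem:rotate} and (T), its visits to the vertices of $\Pi$ form the required execution.
\end{proof}

\subsection{Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mu=\lceil\log n\rceil$ and $B=k\mu$. Let $w_0,\dots,w_{W-1}$ be the words that contain each of the values $0,\dots,k-1$ exactly $\mu$ times, in lexicographic order. The data store holds $N$ consecutive blocks of length $B$, starting at $s_0$, and fewer than $B$ further slots with value $0$. A block that holds $w_d$ represents the digit $d$. Initially all digits are $0$ and the gauge is clean.

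Consider the program with \emph{carry} vertices $C_1,\dots,C_{N+1}$, \emph{return} vertices $R_1,\dots,R_N$, and the following edges:
\[
\begin{array}{llll}
\text{(a)}& C_i\to R_i & \text{labeled }[w_d\to w_{d+1}] & (1\le i\le N,\ 0\le d<W-1),\\
\text{(b)}& C_i\to C_{i+1} & \text{labeled }[w_{W-1}\to w_0]\,\sigma^B & (1\le i\le N),\\
\text{(c)}& R_{i+1}\to R_i & \text{labeled }\sigma^{-B} & (1\le i<N),\\
\text{(d)}& R_1\to C_1 & \text{labeled }\sigma^2\sigma^{-2}. &
\end{array}
\]
The start is $R_1$ and the goal is $C_{N+1}$. By Lemma~\ref{lem:rewrite} and induction, whenever an execution is at $C_i$ or $R_i$, the gauge is clean, the store has been rotated by $(i-1)B$ slots, and each block $j$ represents a digit $d_j$. Following the edges forwards counts in base $W$ until the counter overflows, so the goal can be reached.

Define a potential $\Phi=\sum_{j}d_jW^{j-1}$ at every $R_i$, and $\Phi=\sum_jd_jW^{j-1}+W^{i-1}$ at $C_i$. Edges (a), (b), and (c) preserve $\Phi$ in both directions, and edge (d) changes it by $\pm1$. We have $\Phi=0$ at the start and $\Phi\ge W^N$ at the goal. So every execution that reaches the goal traverses (d) at least $W^N$ times.

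Subdivide the edges into single letters. We name a vertex by the parameters $k,\mu,N$, its kind, its index $i$, and, where applicable, the word $w_d$ and the position within the label. After padding, the names have $\ell=O(B\log n)$ bits. The lexicographic successor of a word, and any given letter of a label, can be computed in space $O(\ell)$. Thus one linear-space algorithm describes these programs for all $n$ and $k$. Lemma~\ref{lem:memory} gives a single finite program $\Pi$, and Lemma~\ref{lem:control} gives a solvable multi-to-single instance whose domain has a constant number of vertices. It is also an instance of multi-to-single-in-class. For multi-to-multi we take the last standard configuration of a solution as the target. In all three variants, every solution brings a robot to $t$.

By Lemmas~\ref{lem:control} and~\ref{lem:memory}, every solution traverses (d) in at least $W^N$ time intervals with disjoint interiors. In each of them the robot in $s_0$ goes two nodes along a straight segment and comes back. By Lemma~\ref{lem:sound} it travels at least $2(2-2\cdot0.6)>1$. The solution therefore has length at least $W^N$.

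Outside the data store there are $O(k+\ell)=O(n/\log^2n)$ robots. We put all remaining robots in the data store, except that one is parked at the end of a dummy if parity requires it. Then $n\ge NB\ge n-O(n/\log^2n)$. The number $W=B!/(\mu!)^k$ is the largest of $\binom{B+k-1}{k-1}\le(e(\mu+1))^k$ multinomial coefficients whose sum is $k^B$. Hence
\[
W^N\ \ge\ k^{NB}\,\bigl(e(\mu+1)\bigr)^{-n/\mu}\ =\ k^n\cdot2^{-O(n\log\log n/\log n)}.
\]
The bounds on the diameter and on the number of bits follow from the construction.
\end{proof}

\subparagraph{Remark.}
In each of the $W^N$ time intervals a single robot travels a distance of at least $1$ and turns back. The same lower bound therefore holds for the duration of a schedule with speeds at most $1$, and for the number of pieces of a piecewise linear schedule.

\section{An upper bound}\label{sec:upper}

We now show that Theorem~\ref{thm:lower} can be improved by a factor of at most $2^{O(n)}$.

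\begin{theorem}\label{thm:upper}
Consider $n$ disc robots with at most $k$ different radii in a polygonal domain with $m$ vertices, $h$ holes, and diameter $\Delta$. For every schedule there is a schedule of length at most $\Delta\,k^n\,h!\,2^{O(n+m)}$ in which each robot has the same starting and final positions.
\end{theorem}

We use the following known results.
\begin{itemize}
\item[(F1)] Let the zero set of a real polynomial of degree $d$ in $D$ variables lie in a ball of radius $r$. Then it has $O(d)^D$ connected components~\cite{Mil}, and any two points of a component are joined within it by a path of length at most $r\cdot O(d)^D$~\cite{DK}.
\item[(F2)] A closed semialgebraic set is a finite union of sets, each defined by finitely many weak polynomial inequalities~\cite[Theorem~2.7.2]{BCR}.
\item[(F3)] There are $2^{O(E)}$ planar maps with at most $E$ edges~\cite{Tut}.
\item[(F4)] For any generating set of a permutation group of degree $n$, every element of the group is a product of at most $\exp((1+o(1))\sqrt{n\ln n})$ generators and their inverses~\cite{BS}.
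\end{itemize}

Assume that $\Delta=1$, that $P$ contains the origin, and that the vertices of $P$ have distinct abscissae. Let $\mathcal X\subset[-1,1]^{2n}$ be the set of valid configurations of the labeled robots. The group $G$ of permutations that preserve the radii acts on $\mathcal X$. The idea is to certify validity by a planar structure, which needs only linearly many conditions.

\begin{lemma}\label{lem:cover}
There are at most $k^nh!\,2^{O(n+m)}$ compact subsets of $\mathcal X$ whose images under $G$ cover $\mathcal X$, such that any two configurations in one subset are joined by a schedule of length $2^{O(n+m)}$.
\end{lemma}

\begin{proof}
A \emph{curve} is an edge of $P$, or the upper or lower semicircle of a robot. Upper semicircles, and edges with $P$ above them, are \emph{floors}. The other curves are \emph{ceilings}.

Consider any $n$ labeled discs in $P$ in general position: there are no contacts, and different endpoints of curves have different abscissae. The vertical decomposition divides the remaining free space into $O(n+m)$ trapezoids, each with one floor and one ceiling. Its \emph{type} $\tau$ lists, for every curve, the incident trapezoids from left to right. For the given radii, let $\mathcal X_\tau$ be the set of all center positions in $[-1,1]^{2n}$ for which there are numbers $-1\le a_T\le b_T\le1$, one pair for each trapezoid $T$, such that
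\begin{enumerate}
\item[(i)] for every curve, the intervals $[a_T,b_T]$ on its list follow each other end to end, from the left end of its $x$-range to the right end; and
\item[(ii)] for every $T$, its floor and ceiling are defined on $[a_T,b_T]$, and there the floor is nowhere above the ceiling.
\end{enumerate}

\emph{The sets $\mathcal X_\tau$ cover $\mathcal X$.} Given a valid configuration, shrink and perturb the discs by less and less to reach general position. Some type occurs infinitely often. Conditions (i) and (ii) are closed in the centers, the radii, and the numbers $a_T,b_T$, so they hold for the limit of a subsequence.

\emph{Every $\mathcal X_\tau$ lies in $\mathcal X$.} For a curve $e$, let $U_e$ be the indicator function of the set of points vertically above $e$. Let $D_i$ be the discs, and identify $T$ with the region between its floor and ceiling over $[a_T,b_T]$. Almost everywhere we have
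\[
\mathbf 1_P-\sum_i\mathbf 1_{D_i}\ =\ \sum_{\text{floors }e}U_e-\sum_{\text{ceilings }e}U_e\ =\ \sum_T\mathbf 1_T\ \ge\ 0 .
\]
The first equality holds for all positions of the discs, and the second follows from (i) and (ii). So the discs lie in $P$ and have disjoint interiors.

\emph{There are few types.} In a decomposition of type $\tau$, draw one vertical segment through the interior of each trapezoid. Contract each disc, each hole, and the exterior of $P$ to a vertex. This gives a planar map with $O(n+m)$ edges. By (F3) there are $2^{O(n+m)}$ choices for the map and for the set of its vertices that are robots. There are $(h+1)!$ ways to match the other vertices with the boundary components of $P$, and $2^{O(n+m)}$ ways to divide the cyclic orders of edges at the vertices among their curves. These data and the names of the robots determine $\tau$. Up to the action of $G$ only the radii of the robots matter, and for these there are at most $k^n$ choices. We keep one type from each orbit.

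\emph{Each type yields few sets with short paths.} Condition (i) is linear. For one trapezoid, (ii) is membership in one of four fixed closed semialgebraic sets, according to whether the floor and the ceiling are straight or circular. The radii and the data of the edges enter as parameters. By (F2), $\mathcal X_\tau$ is therefore a union of projections of $2^{O(n+m)}$ sets, each defined by $O(n+m)$ inequalities $\varphi_j\ge0$ of bounded degree in $O(n+m)$ variables. We include the inequalities that confine the variables to $[-1,1]$, and scale each $\varphi_j$ so that it is at most $1$ on this cube. Such a set is in turn a projection of the zero set of $\sum_j(\varphi_j-u_j^2)^2$, which lies in a cube $[-1,1]^{O(n+m)}$. By (F1) this zero set has $2^{O(n+m)}$ components, each of geodesic diameter $2^{O(n+m)}$. Their projections are the required subsets, since the length of a schedule is at most $\sqrt n$ times its Euclidean length in $\mathbb R^{2n}$.
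\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $K$ be the number of sets in Lemma~\ref{lem:cover}, let $\lambda$ be the length bound given there, and let $\Lambda=K\lambda$. Let $\mathcal X_0$ be the component of $\mathcal X$ that contains the starting configuration $S$, and let $\Gamma\le G$ be the stabilizer of $\mathcal X_0$. We measure distance in $\mathcal X_0$ by the length of schedules.

The $K$ sets project to a finite closed cover of $\mathcal X/G$. Any two points of a component of $\mathcal X/G$ are thus linked by a chain of at most $K$ of them, in which consecutive sets intersect. Lifting the chain, we see that every configuration in $\mathcal X_0$ is within distance $\Lambda$ of $gS$ for some $g\in G$. As $gS\in\mathcal X_0$, we have $g\in\Gamma$.

It remains to restore the labels, for which we use the standard \v{S}varc--Milnor argument. Let $\Sigma$ be the set of all $g\in\Gamma$ such that $gS$ is within distance $3\Lambda$ of $S$. We claim that $\Sigma$ generates $\Gamma$. Let $g\in\Gamma$. The images of the $K$ sets under $G$ form a finite closed cover of $\mathcal X$, so there are configurations $S=S_0,S_1,\dots,S_r=gS$ with consecutive distances at most $\lambda$. Choose $\pi_j\in\Gamma$ with $\pi_jS$ within distance $\Lambda$ of $S_j$, where $\pi_0$ is the identity and $\pi_r=g$. Then $\pi_j^{-1}\pi_{j+1}\in\Sigma$ for all $j$, which proves the claim.

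By (F4), every $g\in\Gamma$ is a product of $2^{o(n)}$ elements of $\Sigma=\Sigma^{-1}$. So every configuration in $\mathcal X_0$ is within distance $\Lambda+3\Lambda\cdot2^{o(n)}$ of $S$.
\end{proof}

\begin{corollary}
Fix $m\ge m_0$. Let $L(n,k)$ be the supremum, over solvable instances with $n$ discs of at most $k$ radii in a polygonal domain with at most $m$ vertices, of the length of a shortest solution divided by the diameter of the domain. As $n\to\infty$, the following holds both for labeled robots and for robots that are interchangeable within each size.
\begin{enumerate}
\item $L(n,k)=\Theta(k)^n$ for $2\le k\le n/\log^4n$.
\item $L(n,k)\ge k^{n-o(n)}$ for $2\le k\le n$, and $L(n,n)=(n!)^{1\pm o(1)}$.
\item $L(n,1)\le2^{O(n)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. For the lower bounds, apply Theorem~\ref{thm:lower} with $\min\{k,\lfloor n/\log^4n\rfloor\}=k^{1-o(1)}$ radii. In the labeled case, assign the targets according to any one solution.
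\end{proof}

\section{Conclusion}

In polygonal domains of constant complexity, the number of different radii determines how long a schedule for disc robots may have to be. For $2\le k\le n/\log^4n$ the worst case is $\Theta(k)^n$ times the diameter, and for unrestricted radii it is $(n!)^{1\pm o(1)}$ times the diameter.

For $k=n$ our bounds still differ by a factor of $2^{O(n\log\log n)}$. We also do not know whether the factor $h!$ in Theorem~\ref{thm:upper} can be removed. Finally, the rings of our construction enclose holes, and it remains open whether discs in a simple polygon can require schedules of factorial length.

\end{document}
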